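# Gauss-Seidel policy iteration can visit almost all policies of an average reward Markov decision process

Claude

*Autonomous unpublished manuscript*

## Abstract

Van der Wal replaced the improvement step of Howard's policy iteration algorithm by a family of steps based on stopping times, which contains the Gauss-Seidel step. These algorithms terminate because no policy is visited twice. We show that, for state-dependent action sets, the resulting bound cannot be improved by any constant factor.

For all $n\ge1$, $k\ge2$ and $M\ge1$ we construct an irreducible process of size polynomial in $n,k,M$. It has $n$ states with $k$ actions, one state with $M+n(k-1)$ actions, which is swept first, and one state with a single action. From a suitable start the Gauss-Seidel algorithm visits $(M+1)k^n-1$ of the $(M+n(k-1))k^n$ policies, and so does two-step lookahead. Howard's algorithm visits at most $M+nk$ of them from any start. In every irreducible process with a choice of actions in $n$ states, Howard's algorithm visits only a fraction $O(1/n)$ of the policies.

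## 1. Introduction and notations

We study the number of iterations of the stopping time-based policy iteration algorithms of Van der Wal [12] for the average reward Markov decision process (MDP). Building on Wessels [13], he lets the improvement step look ahead up to a stopping time $\tau$. Howard's standard step [9] is the case $\tau\equiv1$. Another case is the Gauss-Seidel step of Hastings [7], which takes the same amount of work. The convergence proof in [12] bounds the number of iterations by the number $\Pi$ of policies. We ask whether a better bound holds.

For the standard step it does. Mansour and Singh [10] proved the bound $O(k^N/N)$ for $N$ states and $k$ actions, and Hollanders et al. [8] reduced the constant. Exponential lower bounds for this step are due to Fearnley [4] and, for deterministic processes, to Zhong and Ye [14]. Their runs contain an exponentially small fraction of the policies.

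Runs through all $2^n$ policies of a process with $n$ two-action states were found by Melekopoglou and Condon [11], but for a rule that may change only one state per iteration. For $k$ actions, Ashutosh et al. [1] obtained $\Omega(k^{n/2})$ iterations with a specially designed rule of that kind.

A stopping time-based step optimizes in all states at once and looks at least as far ahead as the standard step. One might therefore expect it to inherit the bound of Mansour and Singh. We will see that it does not.

Consider an MDP with finite state space $S$, finite action sets $A(i)$, rewards $r(i,a)$ and transition probabilities $p(j|i,a)$. The state and action at time $t$ are $X_t$ and $A_t$. A strategy may use the whole history. A policy $f$ always takes action $f(i)$ in state $i$, and has reward vector $r_f$ and transition matrix $P_f$.

All our processes are *irreducible*, meaning that every $P_f$ is irreducible. The gain $g_f$ is then a number. The equations $r_f+P_fv=v+g_f\mathbf 1$ determine $v_f$ up to an additive constant, which plays no role. The *advantage* of action $a$ is

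$$\varphi_f(i,a):=r(i,a)+\sum_jp(j|i,a)v_f(j)-v_f(i)-g_f ,$$

so $\varphi_f(i,f(i))=0$. Averaging with respect to the stationary distribution $\mu_h>0$ of a policy $h$ gives

$$g_h-g_f=\sum_i\mu_h(i)\,\varphi_f(i,h(i)).\tag{1.1}$$

Let $\tau\ge1$ be a stopping time for the sequence of states, possibly randomized, with bounded expectation. As the gain is constant, the first of the two maximizations in [12, section 3] is void. The second one maximizes over the strategies $\pi$ the quantity

$$\mathbb E_{i,\pi}\Big[\sum_{t<\tau}(r(X_t,A_t)-g_f)+v_f(X_\tau)\Big]=v_f(i)+\mathbb E_{i,\pi}\sum_{t<\tau}\varphi_f(X_t,A_t).$$

For the process continued from the initial history $X_0=i$, $X_1=j$, define

$$\Gamma(i,j):=\sup_\pi\ \mathbb E_\pi\Big[\sum_{1\le t<\tau}\varphi_f(X_t,A_t)\ \Big|\ X_0=i,\ X_1=j\Big].$$

The *$\tau$-step* replaces $f$ by a policy $h$ in which $h(i)$ maximizes

$$\varphi_f(i,a)+\sum_jp(j|i,a)\Gamma(i,j),\tag{1.2}$$

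with $h(i)=f(i)$ whenever possible. The algorithm stops when $h=f$.

The stopping times of [12] are *transition memoryless*: they stop after the first transition in a given set $T\subset S^2$. For these, $\Gamma(i,j)$ is zero on $T$ and equals the number $\gamma(j)$ of [12, (3.3)] elsewhere. So (1.2) is exactly the step [12, (3.4)]. The Gauss-Seidel step has $T=\{(i,j)\mid j\ge i\}$. For constant and for geometric $\tau$, (1.2) is the average reward form of the multiple-step greedy improvements of Efroni et al. [3].

A special case of our results reads as follows.

> For every $n$ there is an irreducible MDP of polynomial size with $n$ two-action states, one state with $n^2+n$ actions, and one state with a single action. If the large state is numbered first, the Gauss-Seidel algorithm visits, from a suitable start, more than a fraction $n/(n+1)$ of the $(n^2+n)2^n$ policies. The standard algorithm visits at most $n^2+2n$ policies from any start.

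Section 2 explains the idea and section 3 defines the example. Section 4 contains the estimates for a single step. In section 5 we determine the whole run, simultaneously for a large class of stopping times. Section 6 treats the standard algorithm.

## 2. Motivation of the example

This section is informal and is not used in the proofs.

Suppose that action $a$ in state $i$ moves to state $0$ with a small probability $\varepsilon_a$ and otherwise stays in $i$. Write its advantage as $\varepsilon_aD_a$. If the Gauss-Seidel sweep has already found an improvement $\sigma>0$ in state $0$, then in state $i$ it compares the numbers $\varepsilon_a(D_a+\sigma)$.

The current action has $D_a=0$. It nevertheless beats every better action whose $\varepsilon_a$ is sufficiently much smaller, since it is more likely to collect $\sigma$ before stopping. So an improvement in state $0$ can block improvements in all other states. The standard step has no such effect.

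We use state $0$ as a clock and states $1,\dots,n$ as the digits of a counter. While the clock passes through $M$ actions, the digits are blocked. Next the clock takes a carry action, whose improvement is so small that exactly one digit is released. The increase of that digit makes the carry action bad, and this resets the clock and the lower digits. Every digit is a single state and the carry actions are few, so few policies are missed.

Two ingredients come from earlier work. A counter paced by a slowly improving part that is repeatedly reset appears in Friedmann [6] and Fearnley [4]. Scaling an advantage by a probability of returning is used by Fearnley and Savani [5] and by Disser and Mosis [2] to steer pivot rules. What we add is the blocking by lookahead and a counter with no auxiliary states per digit.

## 3. The example

Fix integers $n\ge1$, $k\ge2$, $M\ge1$ and $L\ge2$. For $j=1,\dots,n$ put

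$$y_j:=M\,(4(n+1)k)^j,\qquad C:=6ky_n,\qquad \delta:=\frac1{100\,nL^3C},\qquad \theta_j:=\delta^{M+1+jk}.$$

The state space is $S=\{0,1,\dots,n+1\}$. We call $0$ the *clock* and $1,\dots,n$ the *digits*. Let $U$ be the uniform distribution on $\{1,\dots,n+1\}$, let $U_j$ be the uniform distribution on $\{1,\dots,n+1\}\setminus\{j\}$, and let $e_0$ be the unit mass at $0$.

Each action is given by a number $R(i,a)$, a distribution $q(\cdot|i,a)$ and a *rate* $\varepsilon(i,a)$, through

$$r(i,a)=\varepsilon(i,a)R(i,a),\qquad p(j|i,a)=(1-\varepsilon(i,a))\,1_{\{j=i\}}+\varepsilon(i,a)\,q(j|i,a).$$

| state | action | $R$ | $q$ | $\varepsilon$ |
|---|---|---|---|---|
| $0$ | tick $m$, for $1\le m\le M$ | $m$ | $U$ | $\delta^{k+m}$ |
| $0$ | carry $(j,a)$, for $1\le j\le n$, $0\le a\le k-2$ | $(a+\frac12)y_j/n$ | $U_j$ | $\delta^{a+1}\theta_j$ |
| digit $i$ | $0$ | $0$ | $\frac12e_0+\frac12U$ | $\delta^k$ |
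| digit $i$ | $a$, for $1\le a\le k-1$ | $ay_i$ | $e_0$ | $\delta^k\theta_i^{\,a}$ |
| $n+1$ | single action | $0$ | $U$ | $\theta_n^{\,k}$ |

We order the clock actions by listing first the ticks $1,\dots,M$ and then the carries lexicographically. Three facts about the rates follow from the table.

- Every rate is at most $\delta^k\le\delta^2$.
- Within a state, each rate is at most $\delta$ times the preceding one.
- The rate of state $n+1$ is at most $\delta$ times any other rate.

Under every policy, each digit leads to $0$, state $0$ leads to $n+1$, and $n+1$ leads to each digit. So the MDP is irreducible. Its data are rational, with binary length polynomial in $n,k,M$ and $\log L$.

We write a policy as $(c;x)$, where $c$ is the clock action and $x\in\{0,\dots,k-1\}^n$ lists the actions of the digits. The number of policies is

$$\Pi=(M+n(k-1))\,k^n.$$

We call a stopping time $\tau\ge1$ an *$L$-lookahead* if it has the following two properties.

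**(a)** For every strategy, every $t$, and every history up to time $t$, the conditional expectation of $\tau-t$ given this history and $\tau>t$ is at most $L$.

**(b)** $\mathbb P(\tau\ge2\mid X_0=i,\ X_1=0)\ge1/L$ for every digit $i$.

A transition memoryless stopping time is a $2$-lookahead if $T$ contains all pairs $(i,i)$ and none of the pairs $(1,0),\dots,(n,0)$. Indeed, each transition then stops the process with probability at least $\frac12$. This covers the Gauss-Seidel step. It also covers the set $T$ that omits only those $n$ pairs, for which $\tau\le2$.

Other $L$-lookaheads are the constants $\tau\equiv H$ with $2\le H\le L$, and the geometric times with continuation probability in $[1/L,\,1-1/L]$.

## 4. Some preliminary estimates

Throughout this section $f=(c;x)$ is a fixed policy, and we drop the subscript $f$. Put $s(0):=\frac12$ and $s(a):=1$ for $a\ge1$. Define

$$z:=\begin{cases}m&\text{if $c$ is tick }m,\\[2pt] \dfrac{(a+\frac12-x_j)\,y_j}{n+s(x_j)}&\text{if $c$ is carry }(j,a).\end{cases}\tag{4.1}$$

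For arbitrary ticks, carries and digit actions respectively, define

$$\begin{aligned}d(0,m)&:=m-z,\\ d(0,(j,a))&:=(a+\tfrac12-x_j)\,y_j/n-(1+s(x_j)/n)\,z,\\ d(i,a)&:=(a-x_i)\,y_i+(s(a)-s(x_i))\,z .\end{aligned}\tag{4.2}$$

These numbers approximate the advantages divided by the rates.

**Lemma 4.1.** For $0\le i\le n$, the numbers $D(i,a):=\varphi(i,a)/\varepsilon(i,a)$ satisfy $|D(i,a)-d(i,a)|\le\frac14$ and $|D(i,a)|\le C$.

**Proof.** Normalize $v$ by $\sum_{i=1}^{n+1}v(i)=0$. In every state we have

$$\varphi(i,a)/\varepsilon(i,a)=R(i,a)+\sum_lq(l|i,a)v(l)-v(i)-g/\varepsilon(i,a).\tag{4.3}$$

The sum equals $0$ for a tick and in state $n+1$. It equals $-v(j)/n$ for a carry $(j,a)$, and $s(a)v(0)$ for a digit action $a$.

In the resulting expressions for $i\le n$, replace $g$ by $0$ and $v$ by the vector

$$u(0):=z,\qquad u(i):=x_iy_i+s(x_i)z\quad(1\le i\le n).$$

This gives (4.2). Both $D(i,f(i))$ and $d(i,f(i))$ vanish.

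Let $w:=v-u$ on $\{0,\dots,n\}$, and let $\eta:=\max_{i\le n,\,a}|g|/\varepsilon(i,a)$. Subtracting the equations for the current actions gives $|w(i)-s(x_i)w(0)|\le\eta$ for each digit. If $c$ is a tick, it also gives $|w(0)|\le\eta$. If $c$ is a carry $(j,a)$, it gives $|w(0)+w(j)/n|\le\eta$, and hence

$$(1+s(x_j)/n)\,|w(0)|\le\eta+\eta/n .$$

In both cases $|w(0)|\le2\eta$ and $|w(i)|\le3\eta$. Therefore $|D-d|\le7\eta$.

It remains to bound $\eta$. Equation (4.3) in state $n+1$ gives $g=\theta_n^k\sum_{i=1}^nv(i)$. Since $|z|\le ky_n$, we have $|u(i)|\le2ky_n=C/3$ for $0\le i\le n$. Thus $\eta\le\delta n(C/3+3\eta)$, which implies $\eta\le\delta nC\le1/100$.

Finally $|R|\le ky_n$, so $|d|\le5ky_n$ and $|D|\le C$. □

Now let $\tau$ be an $L$-lookahead. Put $\alpha_i:=\max_a\varphi(i,a)\ge0$ and $\alpha:=\max_i\alpha_i$. By lemma 4.1 we have $\alpha\le C\delta^k$.

**Lemma 4.2.**

(i) $0\le\Gamma(i,j)\le L\alpha$ for all $i,j$.

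(ii) $\Gamma(i,0)\ge\alpha_0/L$ for each digit $i$.

(iii) $\Gamma(i,i)\le L\alpha_i+L^2\delta^2\alpha$ for all $i$.

**Proof.** (i): Following $f$ yields $0$. The upper bound follows from (a).

(ii): Take an action of advantage $\alpha_0$ at time $1$, follow $f$ afterwards, and use (b).

(iii): Fix a strategy, condition on $X_0=X_1=i$, and let $\rho$ be the first time at which the state differs from $i$. The times $1\le t<\min(\rho,\tau)$ contribute at most $L\alpha_i$ in expectation. All rates are at most $\delta^2$, so

$$\mathbb P(\rho<\tau)\le\sum_{t\ge1}\mathbb P(\tau>t,\ \rho=t+1)\le\delta^2\sum_{t\ge1}\mathbb P(\tau>t)\le L\delta^2 .$$

Given $\rho<\tau$, the times from $\rho$ on contribute at most $L\alpha$ in expectation, again by (a). □

Subtracting the constant $\Gamma(i,i)$ from (1.2), we see that $h(i)$ maximizes

$$W(i,a):=\varepsilon(i,a)\,[D(i,a)+b(i,a)],\qquad b(i,a):=\sum_jq(j|i,a)\Gamma(i,j)-\Gamma(i,i).$$

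Lemma 4.2(i) gives $|b|\le L\alpha\le\frac14$. Together with lemma 4.1 this shows, for every action of the clock or a digit,

$$d\ge1\ \Rightarrow\ W\ge\varepsilon/2,\qquad d\le-1\ \Rightarrow\ W\le-\varepsilon/2,\qquad |W|\le2C\varepsilon.\tag{4.4}$$

For the current action $D=0$, so

$$|W(i,f(i))|\le L\alpha\,\varepsilon(i,f(i))\le\varepsilon(i,f(i))/4 .\tag{4.5}$$

The next lemma describes one step. Part (ii) is the blocking effect of section 2.

**Lemma 4.3.** Let $c'$ be a clock action with $d(0,c')\ge1$. Suppose that all clock actions before $c'$, except possibly $c$, have $d\le-1$. Put $\sigma:=\varepsilon(0,c')$ and suppose that $\alpha\le C\sigma/\delta$. Then the $\tau$-step gives $h(0)=c'$. Moreover, for each digit $i$:

(i) if $d(i,0)\ge1$, then $h(i)=0$.

For each digit $i$ with $d(i,a)\le-1$ for all $a<x_i$:

(ii) if $x_i=k-1$ or $\theta_i\le\delta\sigma$, then $h(i)=x_i$;

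(iii) if $x_i<k-1$, $d(i,x_i+1)\ge1$ and $\alpha\le C\delta\theta_i$, then $h(i)=x_i+1$.

**Proof.** By (4.4) we have $W(0,c')\ge\sigma/2$. The earlier actions other than $c$ have $W<0$, and the later ones have $W\le2C\delta\sigma<\sigma/2$. By (4.5),

$$W(0,c)\le L\alpha\delta^2\le LC\delta\sigma<\sigma/2 .$$

So $h(0)=c'$.

(i): We have $W(i,0)\ge\delta^k/2$, whereas $W(i,a)\le2C\theta_i\delta^k<\delta^k/2$ for $a\ge1$.

For (ii) and (iii), write $\varepsilon:=\varepsilon(i,x_i)$. An action $a<x_i$ is not chosen, because $W(i,a)\le-\varepsilon/2<W(i,x_i)$.

(ii): The case $x_i=k-1$ is now settled, so suppose $\theta_i\le\delta\sigma$. Only actions $a>x_i$ can have a positive advantage, whence $\alpha_i\le C\theta_i\le C\delta\sigma$. Further $\alpha_0\ge3\sigma/4$ and $q(0|i,x_i)\ge\frac12$. Lemma 4.2 therefore gives

$$b(i,x_i)\ \ge\ \tfrac12\Gamma(i,0)-\Gamma(i,i)\ \ge\ \frac{3\sigma}{8L}-LC\delta\sigma-L^2C\delta\sigma\ \ge\ \frac{\sigma}{4L}.$$

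Consequently, for $a>x_i$,

$$W(i,a)\le2C\theta_i\varepsilon\le2C\delta\sigma\varepsilon<\frac{\sigma\varepsilon}{4L}\le W(i,x_i).$$

(iii): We have $W(i,x_i+1)\ge\theta_i\varepsilon/2$. By (4.5), $W(i,x_i)\le LC\delta\theta_i\varepsilon$. For $a>x_i+1$ we have $W(i,a)\le2C\theta_i^2\varepsilon$. Both bounds are less than $\theta_i\varepsilon/2$. □

## 5. With lookahead the algorithm visits almost all policies

We first record the signs of (4.2) when the clock action is a tick.

**Lemma 5.1.** For a policy $(m;x)$, the following actions have $d\ge1$:

- the ticks $m'>m$;
- the carries $(j,a)$ with $a\ge x_j$;
- the actions $a>x_i$ of each digit $i$.

Every other action of the clock or a digit is either the current action or has $d\le-1$.

**Proof.** Here $z=m\in[1,M]$, and the claim for ticks is immediate. For a carry, the first term in (4.2) has absolute value at least $y_1/(2n)\ge4M$. It is positive exactly when $a\ge x_j$. The second term has absolute value at most $2M$. For a digit the two terms cannot have opposite signs, since $s$ is nondecreasing and $z>0$. □

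Read $x$ as a number in base $k$ with least significant digit $x_1$. Let $x^*:=(k-1,\dots,k-1)$.

For $x\ne x^*$, let $j$ be the least index with $x_j<k-1$. Let $x'$ arise from $x$ by increasing $x_j$ by one. Let $x^+$ arise from $x'$ by setting the digits $i<j$ to zero. Thus $x^+$ is the number following $x$.

**Lemma 5.2.** For every $L$-lookahead $\tau$, the $\tau$-step maps

(i) $(m;x)$ to $(m+1;x)$, if $m<M$;

(ii) $(M;x)$ to $((j,x_j);x')$, if $x\ne x^*$;

(iii) $((j,x_j);x')$ to $(1;x^+)$, if $x\ne x^*$;

(iv) $(M;x^*)$ to itself.

**Proof.** (i): Take $c'=m+1$. Then $\sigma\ge\delta^{k+M}$, so $\theta_i\le\theta_1\le\delta\sigma$ for all digits. By lemmas 5.1 and 4.1, every action with a positive advantage has rate at most $\sigma$. Hence $\alpha\le C\sigma$. Lemma 4.3 applies, and its part (ii) keeps every digit fixed.

(ii): By lemma 5.1, the first clock action with $d\ge1$ is $c'=(j,x_j)$. All earlier ones other than tick $M$ have $d\le-1$. The rate $\sigma$ of $c'$ satisfies

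$$\delta^{k-1}\theta_j\le\sigma\le\delta\theta_j .$$

Digit actions with a positive advantage occur only in digits $i\ge j$, and they have rates at most $\delta^k\theta_j\le\sigma$. Hence $\alpha\le C\sigma\le C\delta\theta_j$, and lemma 4.3 applies.

By part (iii) of that lemma, digit $j$ increases by one. By part (ii), the other digits stay fixed: those below $j$ equal $k-1$, and those above $j$ have $\theta_i\le\delta^k\theta_j\le\delta\sigma$.

(iii): Now (4.1) gives $z=-y_j/(2n+2)$. So tick $1$ has $d\ge1$, and we take it as $c'$. Then $\sigma=\delta^{k+1}$, so $\alpha\le C\delta^k=C\sigma/\delta$ and lemma 4.3 applies. Also $\theta_i\le\delta^{k+2}=\delta\sigma$ for every digit.

For a digit with $x_i'\ge1$, (4.2) becomes

$$d(i,0)=\frac{y_j}{4n+4}-x_i'y_i,\qquad d(i,a)=(a-x_i')\,y_i\quad(a\ge1).$$

If $i<j$, then $d(i,0)\ge ky_i-(k-1)y_i\ge1$, and the digit is reset by lemma 4.3(i). If $i\ge j$, then all actions $a<x_i'$, if there are any, have $d\le-1$. So the digit stays fixed by lemma 4.3(ii).

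(iv): By lemmas 5.1 and 4.1, all actions other than the current ones have a negative advantage. So $\alpha=0$ and $\Gamma=0$, and nothing changes. □

This gives the main result.

**Theorem 5.3.** In the MDP of section 3, start from $(1;0,\dots,0)$ and use an $L$-lookahead in each iteration, not necessarily the same one. Then the algorithm visits exactly

$$(M+1)k^n-1\quad\text{of the}\quad(M+n(k-1))k^n$$

policies, and only the last of them is gain optimal. In particular this holds for the Gauss-Seidel step and for $\tau\equiv2$.

**Proof.** By lemma 5.2, the run consists of the $Mk^n$ policies $(m;x)$ and one policy $((j,x_j);x')$ for each $x\ne x^*$. The latter are distinct, since $j$ and $x'$ determine $x$. At $(M;x^*)$ all other actions have a negative advantage, so (1.1) shows that it is the only gain optimal policy. □

The fraction of policies visited exceeds $M/(M+n(k-1))$. We therefore obtain the following.

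**Corollary 5.4.** Take $L=2$ and $M=n^2(k-1)$. Then the example has size polynomial in $n$ and $k$, and the Gauss-Seidel algorithm can visit more than $\frac n{n+1}\Pi$ policies. So for irreducible MDPs with state-dependent action sets there is no bound $\lambda\Pi$ with a constant $\lambda<1$, even if only processes with many states offering a choice are considered.

## 6. The standard algorithm skips most policies

For the standard step we have $\Gamma=0$, so $h(i)$ maximizes $\varepsilon(i,a)D(i,a)$. We first show that this step solves the example quickly.

**Lemma 6.1.** In the MDP of section 3, let the standard step map an arbitrary policy $f=(c;x)$ to $h$.

(i) If $i$ is a digit and $c$ is not a carry $(j,a)$ with $j>i$, then $h(i)=\min(x_i+1,\,k-1)$.

(ii) If $x_j=k-1$, then $h(0)$ is none of the carries $(j,a)$.

**Proof.** (i): By lemma 4.1 and the ordering of the rates, it suffices to show that $d(i,a)\ge1$ for $a>x_i$ and $d(i,a)\le-1$ for $a<x_i$. For $z\ge0$ this is immediate from (4.2).

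If $z<0$, then $c$ is a carry for some digit $j\le i$, with $x_j\ge1$ and $|z|\le x_jy_j/2$. For $j<i$ we get $|z|\le y_i/16$, so the first term of $d(i,a)$ dominates. For $j=i$ the second term vanishes unless $a=0$, and $d(i,0)=-x_iy_i+|z|/2\le-\frac34x_iy_i$.

(ii): If $z\ge0$, these carries have $d\le-1$, and thus a negative advantage. If $z<0$, then tick $1$ has $d\ge1$. It is chosen, because all other clock rates are smaller by at least a factor $\delta$. □

**Theorem 6.2.** In the MDP of section 3, the standard algorithm visits at most $M+nk$ policies from any start.

**Proof.** Call $(c;x)$ *$i$-settled* if, for all $j>i$, we have $x_j=k-1$ and $c$ is none of the carries $(j,a)$. Every policy is $n$-settled.

By lemma 6.1, an $i$-settled policy with $i\ge1$ remains $i$-settled. It has $x_i=k-1$ after at most $k-1$ steps, and it is $(i-1)$-settled one step later. So after at most $nk$ steps the policy has the form $(m;x^*)$. By lemma 5.1 only later ticks can improve such a policy, which leaves at most $M-1$ changes. □

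The behaviour in corollary 5.4 is impossible for the standard algorithm on any irreducible process with many states offering a choice. The argument is that of Mansour and Singh [10]. We include it because we need it for average rewards and for action sets of different sizes.

**Theorem 6.3.** Consider an irreducible MDP with $\Pi$ policies, in which exactly $\nu\ge1$ states have more than one action. Then the standard algorithm visits at most $(5/\nu+0.95^\nu)\,\Pi$ policies.

**Proof.** Let $I(f)$ be the set of states having an action of positive advantage under $f$. The successor $h$ of $f$ differs from $f$ exactly on $I(f)$. By (1.1), the gains increase strictly along the run.

For $J\subset I(f)$, let $f_J$ equal $h$ on $J$ and $f$ elsewhere. If $J\ne\emptyset$, then $g_{f_J}>g_f$ by (1.1). Interchanging the two policies in (1.1), we find an $i\in J$ with $\varphi_{f_J}(i,f(i))<0$. Removing this $i$ from $J$ strictly lowers the gain.

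Starting from $J=I(f)$, we thus obtain $|I(f)|$ policies with gains in $(g_f,g_h]$. These intervals are disjoint for different iterations. So at most $5\Pi/\nu$ visited policies have $|I(f)|>\nu/5$.

By (1.1), a policy that agrees with $f$ on $I(f)$ has gain at most $g_f$. Hence two visited policies with the same set $I$ differ somewhere on $I$. The number of visited policies with a given set $I$ is therefore at most $\prod_{i\in I}|A(i)|\le2^{|I|-\nu}\Pi$. Summing over the sets with $|I|\le\nu/5$ gives at most

$$2^{-\nu}\Pi\sum_{l\le\nu/5}\binom\nu l2^l\ \le\ 2^{-\nu}\Pi\,8^{\nu/5}\sum_{l=0}^{\nu}\binom\nu l4^{-l}\ =\ \big(\tfrac58\,8^{1/5}\big)^\nu\,\Pi\ \le\ 0.95^\nu\,\Pi .\qquad\square$$

## 7. Remarks and extensions

(i) A random start does not help. Let $\ell=(M+1)k^n-1$. A start at any of the $\ell$ policies of theorem 5.3 produces the rest of that run. So from a uniformly chosen policy, the expected number of policies visited is at least $\ell(\ell+1)/(2\Pi)$. For the parameters of corollary 5.4 this is $(\frac12-O(1/n))\,\Pi$.

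(ii) The combined Jacobi and Gauss-Seidel step, $T=\{(i,j)\mid j>i\}$, does not stop after a transition $(i,i)$. It therefore violates (a), but a small change of the example covers it.

For each state $i$, add a state $i'$ whose single action has reward $0$ and leads to $i$. Redirect the probability $1-\varepsilon(i,a)$ from $i$ to $i'$. In (4.3) the last term becomes $(2-\varepsilon)g/\varepsilon$. This at most doubles the estimate for $\eta$, so lemma 4.1 still holds. In the rest of section 4, replace $\Gamma(i,i)$ by $\Gamma(i,i')$ and let $\rho$ be the exit time from $\{i,i'\}$. The other arguments are unchanged.

If $T$ contains $(i,i')$ or $(i',i)$ for each $i$, then any two consecutive transitions stop the process with probability at least $\frac12$. So (a) holds with $L=4$. Every $T$ without a real cycle in the sense of [12, remark (ii)] has this property. Thus in the enlarged MDP theorem 6.2 remains true, and theorem 5.3 holds for every such componentwise step that does not stop on $(1,0),\dots,(n,0)$.

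(iii) Theorems 5.3 and 6.2 also hold for the discounted versions of the steps when the discount factor $\beta$ is close enough to $1$. As $\beta\uparrow1$, the discounted advantages tend to $\varphi_f$. Property (a) gives $\mathbb E\sum_{t<\tau}(\tau-t)\le L^2$, so the effect of discounting before time $\tau$ tends to zero uniformly. The finitely many comparisons used in the proofs are strict, and therefore they persist.

(iv) The example uses one state with many actions, and the Gauss-Seidel sweep must treat this state before the digits. Its rates are exponentially small, although they have polynomial length. We do not know whether the Gauss-Seidel algorithm can visit a constant fraction of the policies when the number of states grows and every state has a bounded number of actions.
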